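# Scheduling in a random environment: short proofs of the fluid limit, stability and asymptotic optimality

Claude

*Autonomous unpublished manuscript*

*Abstract*—We revisit the slotted flow-level model of Ayesta, Erausquin, Jonckheere and Verloop, in which users with i.i.d. channel states compete for one server, and give short proofs of its main theorems. (1) For partially increasing drifts with uniform limits and well-defined averaged drifts, we prove convergence to the piecewise linear fluid limit from every strictly positive initial condition, for any number of classes. The proof rests on one inequality for invariant measures on the compactified state space. (2) We extend this to initial conditions with empty classes under two non-degeneracy conditions, and show that neither can be dropped. (3) A linear workload function shows that every Best-Rate policy is maximum stable, and that every such policy with myopic tie-breaking is asymptotically fluid optimal. These last two proofs do not use the fluid-limit theorem or its assumptions.

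## I. INTRODUCTION

The rate at which a base station can transmit to a user changes from slot to slot. A scheduler can profit from this by serving users whose channel is currently good. The gain depends on how many users are present, so the system is not work-conserving, and its stability depends on the scheduler.

Ayesta, Erausquin, Jonckheere and Verloop [1] analyzed such a system without assuming that the channels evolve on a faster time scale than the population. Their central technical result, Theorem IV.3, identifies the fluid limit for a large class of monotone policies. Its slopes are drifts averaged over the classes that have already emptied, the second vector field of [3]. They also show that Best-Rate (BR) policies are maximum stable (Theorem V.2) and that a myopic tie-breaking rule makes them asymptotically optimal (Theorem VI.3).

The proof of the fluid limit in [1] is written for two classes and a strictly positive initial condition. It combines a Lipschitz-type estimate, two Gronwall arguments, a two-sided comparison with auxiliary chains, a continuity result for stationary distributions adapted from [2], and a stopping-time argument. Maximum stability is proved there through weak fluid limits and the Borel–Cantelli lemma. Kim et al. [5] extended it to Markovian channels, again through fluid limits.

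Several of our tools come from earlier work. Compactifying the state space so that limiting occupation measures are invariant is the averaging method of Kurtz [6] and Hunt and Kurtz [4]. Comparison with partly saturated systems goes back to [8], [9]. The closest work is that of Borst, Jonckheere and Leskelä [2], who prove stability of monotone coupled queues in continuous time by adding one queue at a time. Workload arguments for related flow-level models appear in [7], [10]. We prove everything that we take from these papers.

First, we give a short proof of the fluid limit for any number of classes. The new step is the choice of induction hypothesis (Definition 3), which concerns invariant measures only. It yields both the existence of the required stationary distributions and the slope of each linear piece. All pieces are treated alike, and the Gronwall estimates, the lower comparison chain and the continuity result are no longer needed.

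Second, we examine initial conditions with empty classes. The statement in [1] does not exclude them, although its proof does. We show that the conclusion can fail there, and prove it under two non-degeneracy conditions.

Third, we derive maximum stability and asymptotic optimality directly from a one-step bound on the workload. This covers every initial condition, and policies that act arbitrarily when no user is in its best state.

Sections II and III fix the model and the policies. Sections IV, V and VI treat the fluid limit, stability and optimality. The appendices contain two complements that the main proofs do not use. We rely only on textbook facts: Doob's inequality, the Arzelà–Ascoli theorem, weak compactness, and the basic theory of countable Markov chains.

## II. MODEL DESCRIPTION

There are $K$ classes of users. The arrival vectors $A(0),A(1),\dots$ are i.i.d. in $\mathbb N^K$, with mean $\lambda$ and finite second moments. In each slot, independently of everything else, a class-$k$ user is in channel state $h\in\{1,\dots,N_k\}$ with probability $q_{k,h}$. If served in that state, it leaves with probability $\mu_{k,h}$. State $N_k$ is the best one. We write $\mu_k:=\mu_{k,N_k}=\max_h\mu_{k,h}$ and assume $q_{k,N_k}\mu_k>0$.

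A policy serves at most one user per slot. It chooses, possibly at random, on the basis of the users present and their channel states. The numbers of users then form a Markov chain
$$X(n+1)=X(n)+A(n)-D(n),\qquad D(n)\in\{0,e_1,\dots,e_K\},\tag{1}$$
where $A(n)$ is independent of $D(n)$ and of the past. Let $P$ be its kernel, $s_k(x)$ the probability of a class-$k$ departure in state $x$, and $\delta(x)=\lambda-s(x)$ the drift. We write $|\cdot|$ for the $\ell_1$ norm and $\nu(g)=\int g\,d\nu$. Vectors are ordered coordinatewise.

**Definition 1.** A policy is *stable* if, from every initial state, the first time $n\ge1$ with $X(n)=0$ has finite mean. For an irreducible chain this is positive recurrence. A policy is *maximum stable* if it is stable whenever some policy is.

Two standard facts will be used throughout. First,
$$X(n)=X(0)+\sum_{m<n}\delta(X(m))+M(n),\qquad \mathbb E\max_{m\le n}|M(m)|\le C\sqrt n,\tag{2}$$
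with $C$ independent of the initial state and the policy. Here $M(n)=\sum_{m<n}[A(m)-D(m)-\delta(X(m))]$ is a martingale whose increments have bounded second moments, and the bound is Doob's $L^2$ inequality.

Second, every invariant probability $\nu$ satisfies *rate conservation*:
$$\nu\big(\delta_k\mathbf 1_{\{x_k<\infty\}}\big)=0.\tag{3}$$
Indeed, $\nu(Pg-g)=0$ for $g(x)=\min(x_k,R)$, and $|Pg-g|\le\lambda_k+1$, so we may let $R\to\infty$. The indicator matters in Section IV, where coordinates may be infinite and the same proof applies.

## III. POLICIES

Let $c_k>0$ be the holding cost of class $k$, and number the classes so that $c_1\mu_1\ge\dots\ge c_K\mu_K$.

**Definition 2.** A *BR policy* serves a user in its best channel state whenever there is one. A *Best-Rate Priority (BRP) policy* is a BR policy that chooses, among those users, one with the largest $c_k\mu_k$. This choice is the *myopic* tie-breaking rule.

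The fluid-limit theorem concerns a class of policies described by their drift [1], [2]. The drift is *partially increasing* if $\delta_k(x)$ is nondecreasing in $x_j$ for all $j\ne k$. It has *uniform limits* if, for every set of classes $\mathcal U$, $\delta(x)$ converges to a limit $\delta^{\mathcal U}(x_{\mathcal U})$ as $\min_{k\notin\mathcal U}x_k\to\infty$, uniformly in $x_{\mathcal U}$.

For such a policy, let $X^{\mathcal U}$ be the chain (1) on $\mathbb N^{\mathcal U}$ with departure probabilities $\lambda_k-\delta_k^{\mathcal U}$. It describes the classes in $\mathcal U$ when all other classes are saturated. With $\pi^{\mathcal U}$ its stationary distribution, the *averaged drift* is
$$\tilde\delta^{\mathcal U}=\pi^{\mathcal U}(\delta^{\mathcal U})\in\mathbb R^K.$$

As in [1], this notation presupposes that $X^{\mathcal U}$ has at most one stationary distribution, and we assume this wherever $\pi^{\mathcal U}$ appears. It holds automatically when $\lambda_k>0$ and $\mu_k<1$ for all $k$ (Appendix B). Existence will be proved.

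## IV. FLUID LIMITS AND CONVERGENCE

Let $X^r$ be the chain started at $\lfloor rx(0)\rfloor$, and put $Y^r(t)=X^r(\lfloor rt\rfloor)/r$. In this section the drift is partially increasing and has uniform limits.

### A. Convergence towards invariant measures

The space $S=(\mathbb N\cup\{\infty\})^K$ is compact and metrizable. It is the disjoint union of the *faces*
$$S_{\mathcal U}=\{x\in S:\ x_k<\infty\text{ if and only if }k\in\mathcal U\}.$$
Put $\delta=\delta^{\mathcal U}$ on $S_{\mathcal U}$. The value of $\delta$ at each point of $S$ is then its limit along the dense set $\mathbb N^K$, so $\delta$ and $s=\lambda-\delta$ are continuous on $S$.

Recursion (1) now defines a chain on $S$. It never changes face, and on $S_{\mathcal U}$ it is $X^{\mathcal U}$. In particular, the restriction of an invariant measure to a union of faces is invariant. With $e_0=0$ and $s_0=1-\sum_{k\ge1} s_k$,
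$$Pg(x)=\sum_{k=0}^K s_k(x)\,\mathbb E\,g\big((x-e_k)^++A(0)\big),$$
so $P$ maps continuous functions to continuous functions.

We collect all random fluctuations in one variable. Let $g_1,g_2,\dots$ be dense in the unit ball of $C(S)$, and define
$$M^i(n)=\sum_{m<n}\big[g_i(X(m+1))-Pg_i(X(m))\big],\qquad Z=\sup_{n\ge1}\frac{|M(n)|+\sum_i2^{-i}|M^i(n)|}{n^{2/3}}.$$
The martingales $M^i$ have increments bounded by $2$, so they satisfy the bound in (2) with a common constant. Summing over the blocks $2^j\le n<2^{j+1}$ gives a multiple of $\sum_j2^{-j/6}$. Hence $\mathbb EZ\le C_0$, with $C_0<\infty$ independent of the initial state.

**Lemma IV.1.** *Take a sequence of sample paths $X^r$ along which $Z$ is bounded, and integers $0\le a_r<b_r$ with $b_r\to\infty$ and $b_r=O(b_r-a_r)$. Along a subsequence, the empirical distribution $\nu_r$ of $X^r$ over the slots $[a_r,b_r)$ converges weakly to an invariant probability $\nu$, and*
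$$\frac{X_k^r(b_r)-X_k^r(a_r)}{b_r-a_r}\to\nu(\delta_k)$$
*for each coordinate $k$ that is finite on these paths.*

**Proof:** By compactness, a subsequence of $\nu_r$ converges to some $\nu$. For each $i$, telescoping gives
$$(b_r-a_r)\,\nu_r(g_i-Pg_i)=M^i(b_r)-M^i(a_r)+O(1)=O(b_r^{2/3}).$$
Thus $\nu(g_i)=\nu(Pg_i)$ for all $i$, and $\nu$ is invariant. By (2), the displayed quotient is $\nu_r(\delta_k)+O(b_r^{-1/3})$. □

### B. Convergence towards the strong fluid limit

The monotonicity of the drift extends to $S$:
$$\delta_k(x)\le\delta_k(x')\quad\text{whenever }x\le x'\text{ and }x_k=x'_k.\tag{4}$$
To see this, truncate all coordinates at $R$ and let $R\to\infty$. The next lemma is a slotted version of [2, Lemma 1].

**Lemma IV.2.** *Chains started at $x\le x'$ in $S$ can be coupled so that $X(n)\le X'(n)$ for all $n$.*

**Proof:** It suffices to consider one slot. Use the same arrivals, and couple the departures so that $D=D'=e_k$ with probability $\min(s_k(x),s_k(x'))$ for each $k$. If $x_k=x_k'$, then by (4) a class-$k$ departure from $X'$ forces one from $X$. If $x_k<x_k'$, a single departure cannot reverse the order. □

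**Definition 3.** A set of classes $\mathcal U$ is *draining* if, for every invariant probability $\nu$ on $S$,
$$\nu(\delta_j)\ge0\ \text{ for all }j\in\mathcal U\quad\Longrightarrow\quad\nu(x_j=\infty)=0\ \text{ for all }j\in\mathcal U.$$

The empty set is draining. If $\mathcal U$ is draining and an invariant probability $\nu$ satisfies
$$\nu(\delta_j)\ge0\ \text{ for }j\in\mathcal U,\qquad \nu(x_k=\infty)=1\ \text{ for }k\notin\mathcal U,\tag{5}$$
then $\nu$ is carried by $S_{\mathcal U}$, and therefore $\nu=\pi^{\mathcal U}$.

**Lemma IV.3.** *Let $\mathcal U$ be draining. Then $\pi^{\mathcal U}$ exists. Moreover, $\mathcal U\cup\mathcal V$ is draining for every set $\mathcal V$ of classes $k\notin\mathcal U$ with $\tilde\delta_k^{\mathcal U}<0$.*

**Proof:** Write $\bar P_n=\frac1n\sum_{m<n}P^m$ and take $x\in S_{\mathcal U}$. Every weak limit point of $\bar P_n(x,\cdot)$ is invariant, because $|\bar P_n(Pg-g)|\le2\|g\|_\infty/n$ (the Krylov–Bogolyubov argument). It also satisfies (5): the coordinates outside $\mathcal U$ stay infinite, and for $j\in\mathcal U$,
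$$\bar P_n\delta_j(x)=\frac{\mathbb E_xX_j(n)-x_j}{n}\ge-\frac{x_j}n.$$
Hence $\pi^{\mathcal U}$ exists, and
$$\bar P_n(x,\cdot)\to\pi^{\mathcal U}\quad\text{for all }x\in S_{\mathcal U}.\tag{6}$$

Now let $\nu$ be an invariant probability with $\nu(\delta_j)\ge0$ for all $j\in\mathcal U\cup\mathcal V$. Since $\mathcal U$ is draining, the coordinates in $\mathcal U$ are finite $\nu$-almost surely. For such a state $x$, let $\bar x\in S_{\mathcal U}$ be obtained by raising all other coordinates to $\infty$.

Fix $k\in\mathcal V$, and let $\nu'$ be the restriction of $\nu$ to $\{x_k=\infty\}$. If $x_k=\infty$, the coupled chains started at $x\le\bar x$ stay ordered and share their $k$-th coordinate. Thus $\bar P_n\delta_k(x)\le\bar P_n\delta_k(\bar x)$ by (4). Using (3), the invariance of $\nu'$, and then (6) with bounded convergence, we get
$$0\le\nu(\delta_k)=\nu'(\delta_k)=\nu'(\bar P_n\delta_k)\le\int\bar P_n\delta_k(\bar x)\,\nu'(dx)\ \longrightarrow\ \tilde\delta_k^{\mathcal U}\,\nu(x_k=\infty).$$
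Since $\tilde\delta_k^{\mathcal U}<0$, this forces $\nu(x_k=\infty)=0$. □

The *strong fluid limit* $y$ of [1] is defined recursively. Start from $y(0)=x(0)$, $T_0=0$ and $\mathcal U_0=\emptyset$, and put
$$y(t)=y(T_l)+(t-T_l)\,\tilde\delta^{\mathcal U_l}\quad\text{for }T_l\le t\le T_{l+1},\tag{7}$$
$$T_{l+1}=T_l+\min\Big\{\frac{y_k(T_l)}{-\tilde\delta_k^{\mathcal U_l}}:\ k\notin\mathcal U_l,\ \tilde\delta_k^{\mathcal U_l}<0\Big\}.\tag{8}$$
The set $\mathcal U_{l+1}$ consists of $\mathcal U_l$ and all classes attaining the minimum. If the set in (8) is empty, then $T_{l+1}=\infty$ and the recursion stops. This happens for some $l\le K$.

**Theorem IV.4** ([1, Theorem IV.3]). *Let the drift be partially increasing with uniform limits, and let $x_k(0)>0$ for all $k$. Suppose that each $X^{\mathcal U_l}$ has at most one stationary distribution. Then each $\pi^{\mathcal U_l}$ exists, and for all $t,\epsilon>0$,*
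$$\lim_{r\to\infty}\mathbb P\Big(\sup_{\tau\le t}|Y^r(\tau)-y(\tau)|\ge\epsilon\Big)=0.\tag{9}$$

**Proof:** By Lemma IV.3 and induction, each $\mathcal U_l$ is draining and $\pi^{\mathcal U_l}$ exists. By (3), $\tilde\delta_j^{\mathcal U_l}=0$ for $j\in\mathcal U_l$. It follows that the zero coordinates of $y(T_l)$ are exactly those in $\mathcal U_l$.

Suppose that the probability in (9) exceeds some $p>0$ for infinitely many $r$. Since $\mathbb P(Z>C_0/p)\le p$, for each such $r$ we can choose a sample path that lies in the event in (9) and has $Z\le C_0/p$. By (2), on compact intervals these paths $Y^r$ are within $O(r^{-1/3})$ of functions with a common Lipschitz constant. By Arzelà–Ascoli, a subsequence converges uniformly on compact sets to a continuous function $z\ge0$, with $z(0)=x(0)$ and $z\ne y$. We reach a contradiction by showing, piece by piece, that $z=y$.

Assume $z(T_l)=y(T_l)$. Let $\sigma\in(T_l,\infty]$ be the first time after $T_l$ at which some $z_k$ with $k\notin\mathcal U_l$ vanishes. For $b\in(T_l,\sigma)$, Lemma IV.1 applied to the slots $[\lfloor rT_l\rfloor,\lfloor rb\rfloor)$ gives an invariant probability $\nu$ with
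$$z(b)-z(T_l)=(b-T_l)\,\nu(\delta).$$
For $j\in\mathcal U_l$ we have $z_j(b)\ge0=z_j(T_l)$, so $\nu(\delta_j)\ge0$. For $k\notin\mathcal U_l$, the minimum of $X_k^r$ over these slots tends to infinity, so $\nu(x_k=\infty)=1$. Thus (5) holds, and $\nu=\pi^{\mathcal U_l}$.

Consequently $z$ is linear with slope $\tilde\delta^{\mathcal U_l}$ on $[T_l,\sigma)$. By continuity and (8), $\sigma=T_{l+1}$ and $z=y$ up to that time. This completes the induction. □

The proof in [1] also assumes a strictly positive initial condition. The following extension, proved in Appendix A, allows empty classes. In particular, it applies to non-critical overloaded systems started empty.

**Proposition IV.5.** *In Theorem IV.4, the condition $x_k(0)>0$ may be relaxed to $x_k(0)\ge0$, provided that*

*(a) $\mu_k<1$ for all $k$, and*

*(b) whenever $T_l<T_{l+1}$, no class $k\notin\mathcal U_l$ has both $y_k(T_l)=0$ and $\tilde\delta_k^{\mathcal U_l}=0$.*

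**Remark 1 (Neither condition can be dropped).** For (a), take one class with one channel state, $\mu_1=1$, and Bernoulli$(1/2)$ arrivals. Let the server work only when exactly one user is present. From $x(0)=0$, formula (7) gives $y(t)=t/2$, but the system never holds more than one user.

For (b), we use a critical queue like the one discussed after [2, Theorem 4]. Class 1 has Bernoulli$(1/4)$ arrivals and two equally likely channel states, with departure probabilities $1/4$ and $1/2$. When $x_1>0$, with probability $x_1^{-1/2}$ a uniformly chosen class-1 user is served. Otherwise a class-1 user with the worst current channel is served. Class 2 has one channel state, with $\mu_2=1/2$, and is served only when $x_1=0$.

Here $s_2(x)=\frac12\mathbf 1_{\{x_1=0<x_2\}}$. The probability $s_1$ depends only on $x_1$, tends to $\frac14$, and is at least $\frac14+\frac18x_1^{-1/2}$ for $x_1\ge1$. So the drift is partially increasing with uniform limits, and $\tilde\delta^\emptyset=(0,\lambda_2)$. From $x(0)=(0,1)$, formula (7) gives $y_2(t)=1+\lambda_2t$. However, the drift of $x_1^2$ is at most $1-\sqrt{x_1}/4$, so $X_1$ is positive recurrent. Class 2 therefore receives a positive fraction of the slots, and (9) fails.

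## V. STABILITY ANALYSIS

The policy-dependent stability criterion of [1] follows from Lemma IV.3 alone. Its continuous-time analogue is [2, Theorem 2].

**Theorem V.1** ([1, Theorem V.1]). *Let the drift be partially increasing with uniform limits, with the uniqueness assumption of Section III. Suppose that (7)–(8) reaches $\mathcal U_l=\{1,\dots,K\}$. Then $X$ has a stationary distribution, to which its time-averaged laws converge from every initial state. If $X$ is irreducible, the policy is stable.*

**Proof:** By Lemma IV.3 the set of all classes is draining. Now apply (6). □

From here on, no monotonicity or uniform limits are assumed. Define the partial workloads and loads
$$W_j(x)=\sum_{k\le j}\frac{x_k}{\mu_k},\qquad\rho_j=\sum_{k\le j}\frac{\lambda_k}{\mu_k}.$$
Then $PW_j-W_j=\rho_j-\sum_{k\le j}s_k/\mu_k$. The ratio $s_k/\mu_k$ is at most the probability of serving class $k$, so every policy satisfies
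$$PW_j-W_j\ge\rho_j-1.\tag{10}$$

The same ratio is at least the probability of serving a class-$k$ user in its best state. Fix $\theta\in(0,1)$ with $\theta\ge1-q_{k,N_k}$ for all $k$. If a policy serves a best-state user from the classes $1,\dots,j$ whenever there is one, then
$$PW_j(x)-W_j(x)\le\rho_j-1+\theta^{x_1+\dots+x_j}.\tag{11}$$
In particular, (11) holds with $j=K$ for every BR policy.

**Theorem V.2** ([1, Theorem V.2]). *A stable policy exists if and only if $\sum_k\lambda_k/\mu_k<1$. Under this condition every BR policy is stable.*

**Proof:** A stable policy has a stationary distribution $\pi$ with $\pi(\{0\})>0$. By (3) and $s(0)=0$,
$$\rho_K=\pi\Big(\sum_ks_k/\mu_k\Big)\le1-\pi(\{0\})<1.$$

Conversely, let $\rho_K<1$ and take a BR policy. By (11), the drift of $W_K\ge0$ is bounded above everywhere, and is at most $-(1-\rho_K)/2$ outside a finite set $F$. By Foster's criterion, the return time to $F$ has finite mean from every state.

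Since $\sum_k\lambda_k\le\rho_K<1$, a slot has no arrivals with positive probability. In every nonempty state a departure has positive probability. So $0$ is accessible from each of the finitely many states of $F$, and by geometric trials it is reached in finite mean time. □

**Remark 2.** Asking only for some stationary distribution gives the same threshold. The first display still yields $\rho_K\le1$. Equality makes $W_K(X)$ a nonnegative martingale on a recurrent class, hence constant. As arrivals and departures are independent, this requires the arriving work $W_K(A(0))$ to be deterministic.

## VI. ASYMPTOTIC FLUID OPTIMALITY

The fluid control problem of [1] is to minimize $c\cdot x(t)$, for all $t$, over the trajectories
$$x_k(t)=x_k(0)+\lambda_kt-\sum_h\mu_{k,h}\int_0^tu_{k,h}(\tau)\,d\tau\ \ge0,$$
where $u\ge0$ and $\sum_{k,h}u_{k,h}\le1$.

Put $d_j=c_j\mu_j-c_{j+1}\mu_{j+1}\ge0$ for $j<K$, and $d_K=c_K\mu_K$. Summation by parts gives
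$$c\cdot x=\sum_jd_jW_j(x).\tag{12}$$
This classical identity behind the $c\mu$-rule is applied in [1, Lemma VI.1] to the fluid problem. We apply it to the stochastic system as well. Let
$$w_j(t)=\big(W_j(x(0))+(\rho_j-1)t\big)^+,\qquad J(t)=\sum_jd_jw_j(t).$$

**Lemma VI.1.** *The minimal fluid cost at time $t$ is $J(t)$, and one control attains it for all $t$.*

**Proof:** Every admissible trajectory has $W_j(x(t))\ge w_j(t)$, so by (12) its cost is at least $J(t)$.

Let $p_j(t)=\rho_j-w_j'(t)$, using right derivatives, and set $p_0=w_0=0$. For $j\ge1$, we have $p_j=1$ where $w_j>0$, and $p_j=\min(\rho_j,1)$ elsewhere. Since $w_j$ and $\rho_j$ are nondecreasing in $j$, so is $p_j$. Take $u_{k,N_k}=p_k-p_{k-1}$ and all other controls zero. This gives $x_k=\mu_k(w_k-w_{k-1})\ge0$, so the control is admissible and has cost $J$. □

**Theorem VI.2** ([1, Theorem VI.3], with a rate). *Fix any arrival rates, any $x(0)\ge0$ and any $t>0$. Every policy satisfies*
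$$\mathbb E\sup_{\tau\le t}\big(J(\tau)-c\cdot Y^r(\tau)\big)^+=O(r^{-1/2}),$$
*and every BRP policy satisfies*
$$\mathbb E\sup_{\tau\le t}\big|c\cdot Y^r(\tau)-J(\tau)\big|=O(r^{-1/2}).$$
*Thus every BRP policy is asymptotically fluid optimal: its scaled cost converges in probability to the minimal fluid cost.*

**Proof:** Fix $j$ with $d_j>0$. For $n\le rt$, write
$$W(n)=W_j(X^r(n)),\qquad L(n)=\big(W(0)+(\rho_j-1)n\big)^+,\qquad\Delta=\max_{m\le rt}|W_j(M(m))|.$$
By (2), $\mathbb E\Delta=O(\sqrt r)$. Under any policy, (10) and $W\ge0$ give
$$W(n)\ge L(n)-\Delta.\tag{13}$$

Under a BRP policy, (11) holds because $d_j>0$. Hence the drift of $W$ is at most $\rho_j-1+\eta$ whenever $W>\sqrt r$, where $\eta=\theta^{\sqrt r\,\min_k\mu_k}$. It is always at most $\rho_j$.

If $W>\sqrt r$ throughout $[0,n]$, then $W(n)\le L(n)+rt\eta+\Delta$. Otherwise, let $m\le n$ be the last slot with $W(m)\le\sqrt r$. Summing the drifts from $m$ onwards gives
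$$W(n)\le\sqrt r+1+(\rho_j-1)(n-m)+rt\eta+2\Delta.$$
Whatever the sign of $\rho_j-1$, we have $(\rho_j-1)(n-m)\le L(n)$. So in both cases
$$W(n)\le L(n)+\sqrt r+1+rt\eta+2\Delta.\tag{14}$$

Finally, $rt\eta\to0$, and $L(\lfloor r\tau\rfloor)=rw_j(\tau)+O(1)$ uniformly in $\tau$. Multiply (13) and (14) by $d_j/r$, sum over $j$, and use (12). □

The theorem includes overload. Taking $t=1$ shows that BRP policies minimize the growth rate of the cost, which is [1, Corollary VI.4].

## VII. CONCLUSION

For the monotone policies of Theorem IV.4, every chord of a fluid limit has as its slope the mean drift under some invariant measure. A class that has emptied cannot have a negative slope, and Lemma IV.3 shows that this sign condition identifies the measure. For BR and BRP policies no averaging is needed, since maximum stability and asymptotic optimality follow from the workload bounds (10) and (11).

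## APPENDIX A: PROOF OF PROPOSITION IV.5

By (a), a slot has no departure with probability at least $1-\max_k\mu_k>0$. So from any state the chain can reach states in which all classes with $\lambda_k>0$ are simultaneously as large as we wish.

Lemma IV.3 does not involve $x(0)$, so the sets $\mathcal U_l$ are still draining. The next lemma is a counterpart of [2, Theorem 3].

**Lemma A.1.** *Assume (a). Let $\mathcal U$ be draining and let $\mathcal B=\{k\notin\mathcal U:\tilde\delta_k^{\mathcal U}>0\}$. If $\mathcal U\subsetneq\mathcal V\subseteq\mathcal U\cup\mathcal B$, then $S_{\mathcal V}$ carries no invariant probability.*

**Proof:** Otherwise the countable set $S_{\mathcal V}$ contains a recurrent state $x^*$. Let $x^r\in S_{\mathcal V}$ equal $0$ on $\mathcal U$ and $2r$ on $\mathcal V\setminus\mathcal U$. Since $\lambda_k>0$ on $\mathcal B$, the recurrent class of $x^*$ contains a state above $x^r$. By Lemma IV.2, the chain started at $x^r$ almost surely visits a state that is at most $x^*$.

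Let $b_r$ be the first time at which a coordinate in $\mathcal V\setminus\mathcal U$ drops to $r$. Then $b_r\ge r$, and $b_r$ is almost surely finite for large $r$. Choose sample paths with $b_r<\infty$ and $Z\le2C_0$. Along a subsequence, the coordinate that drops is the same, say $k$.

Lemma IV.1 on $[0,b_r)$ gives an invariant probability $\nu$ with $\nu(\delta_k)\le0$. It satisfies (5), because the coordinates in $\mathcal U$ start at zero and all others stay above $r$. Hence $\nu=\pi^{\mathcal U}$, contradicting $k\in\mathcal B$. □

Now repeat the induction in the proof of Theorem IV.4, skipping pieces of length zero. If $T_l<T_{l+1}$, take $\mathcal U=\mathcal U_l$ and $\mathcal B$ as in the lemma. The vector $y(T_l)$ vanishes on $\mathcal U$. By (b) and (8), it is positive outside $\mathcal U\cup\mathcal B$.

Define $\sigma$ using only the classes outside $\mathcal U\cup\mathcal B$. Under the resulting measure $\nu$, these coordinates are infinite. Those in $\mathcal U$ are finite, because $\mathcal U$ is draining and $\nu(\delta_j)\ge0$ on $\mathcal U$. The restriction of $\nu$ to each face is invariant, so Lemma A.1 leaves only the face $S_{\mathcal U}$. Thus $\nu=\pi^{\mathcal U}$, and the rest of the proof is unchanged. □

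## APPENDIX B: UNIQUENESS OF THE STATIONARY DISTRIBUTIONS

The continuous-time analogue of the following fact is contained in [2, Proposition 2].

**Lemma B.1.** *Let the drift be partially increasing with uniform limits, and let $\lambda_k>0$ and $\mu_k<1$ for all $k$. Then each $X^{\mathcal U}$ has at most one stationary distribution.*

**Proof:** Otherwise there are two disjoint recurrent classes $\mathcal R$ and $\mathcal R'$. As in Appendix A, each contains states that are arbitrarily large in all coordinates. Fix $x\in\mathcal R$. Start one chain in $\mathcal R'$ and another above it in $\mathcal R$, and couple them by Lemma IV.2 until the upper one hits $x$. This produces a state $x'\in\mathcal R'$ with $x'\le x$ and $x'\ne x$. Exchanging the roles of the two classes and repeating gives an infinite strictly decreasing sequence in $\mathbb N^{\mathcal U}$, which is impossible. □
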